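# Steady-State Analysis of the $l_0$-LMS Algorithm with an Error Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady-state mean square deviation (MSD) of $l_0$-LMS is usually predicted by a formula of Su, Jin, Gu and Wang, which rests on three unproved hypotheses about the tap-weights. This paper keeps the independence model for the data and removes those hypotheses. The MSD is described by a scalar fixed-point equation. For Gaussian noise, its relative error is proved to be $O(\mu P_x)$, hence $O(1/L)$, where $\mu$ is the step size, $P_x$ the input power and $L$ the filter length. The constant depends only on a stability margin and a normalized attraction strength, and the order cannot be improved. A second bound controls the joint law of the tap-weights, with a constant free of the normalized attraction strength. The earlier formula turns out not to be asymptotically exact: it underestimates the MSD of long filters by a factor that can approach $4/\pi$. A corrected parameter selection rule follows.

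## 1 Introduction

Many impulse responses in echo cancellation and channel estimation are long and mostly zero. The $l_0$-LMS algorithm [2] and zero-attracting LMS (ZA-LMS) [3] exploit this through an extra update term that pulls small tap-weights toward the origin. The benefit depends strongly on the size of this term, so tuning requires a reliable expression for the steady-state MSD.

The standard expression is Theorem 1 of Su, Jin, Gu and Wang [1]. Its derivation supposes that the tap-weights are Gaussian, that each has the sign of its nonzero coefficient, and that each stays on a prescribed side of the boundary of the attraction range. These hypotheses concern the output of the algorithm. A user cannot enforce them, and [1] does not bound the error they cause.

### 1.1 Main contribution

The main result, Theorem 2, determines the steady-state MSD up to a relative error $O(\mu P_x)$ without these hypotheses. It holds for every filter length and every unknown system, including systems with arbitrarily small nonzero coefficients. The step size may be any fixed fraction, less than one, of the stability limit. The informal requirement in [1] that the attraction be weak is replaced by an explicit inequality.

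A second contribution, Theorem 1, approximates the whole law of the tap-weights. It allows non-Gaussian noise and stays informative when the normalized attraction strength grows with $L$. Two corollaries quantify the error of the earlier formula and correct the choice of parameter.

### 1.2 Relation to other works

Analyses of zero-attracting filters usually close the moment equations by an assumption on the weights. Gaussian weights are assumed in [1], [4] and [5], and pairwise Gaussian weights in [6]. The analysis of $l_0$-NLMS in [7] treats negligible and significant taps separately.

The closest rigorous work is that of Wang, Mattingly and Lu [8]. They prove that, as $L\to\infty$, the empirical law of the weights in online regularized regression follows a nonlinear Fokker–Planck equation. The fixed-point equation used below is the stationarity condition of their equation, so its form should be credited to them. Their limit theorem covers bounded time intervals and Lipschitz attractors, and states no rate. Here the attractor is discontinuous, the penalty is nonconvex, and the steady state is treated at finite $L$. General steady-state theory for nondifferentiable stochastic approximation [9] concerns contractive mean operators as the step size vanishes.

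Several tools are borrowed. Proximal Langevin chains appear in [10]. The convexity argument in Step 4 of Appendix D is a coupling version of one by Durmus, Majewski and Miasojedow [11]. Comparing invariant laws through a Poisson equation follows [12] and [13], and the corrector in Appendix D is a perturbed test function in the sense of [14].

Section 2 recalls the algorithm and the earlier formula. Section 3 gives the assumptions and the new formula, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 $l_0$-LMS algorithm

Let $\mathbf s\in\mathbb R^L$ be the unknown system, with $Q$ nonzero entries. Let $\mathbf x_n$ be the input vector and $v_n$ the noise, with powers $P_x$ and $P_v$. From a deterministic $\mathbf w_0$, the algorithm runs
$$
\mathbf w_{n+1}=\mathbf w_n+\mu e_n\mathbf x_n+\kappa g(\mathbf w_n),\qquad e_n=v_n-\mathbf x_n^{\rm T}\mathbf h_n,\qquad \mathbf h_n=\mathbf w_n-\mathbf s .
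$$
Here $\mu,\alpha>0$, $\kappa\ge0$, and $g(w)=-2\alpha\,{\rm sgn}(w)(1-\alpha|w|)_+$ acts entrywise. The MSD is $D_n=E|\mathbf h_n|^2$, where $|\cdot|$ is the Euclidean norm. Put
$$
\epsilon=\mu P_x,\qquad \sigma^2=\frac{P_v}{P_x},\qquad \lambda=\frac{2\alpha\kappa}{\epsilon},\qquad \gamma=\frac{2\alpha^2\kappa}{\epsilon},\qquad m=1-\gamma .
$$
Then $\kappa g=-\epsilon p'$, where the penalty $p$ is defined by $p(0)=0$ and $p'(w)={\rm sgn}(w)(\lambda-\gamma|w|)_+$.

### 2.2 Previous result on the steady state

Theorem 1 of [1] gives the step-size limit $\mu_{\max}=2/((L+2)P_x)$ and a closed-form MSD, denoted here by $D^{\rm G}$. By Appendix B of [1], $D^{\rm G}$ is the solution of
$$
D=(L-Q)\omega^2+\frac{QT+(1-\epsilon/2)\sum_k p'(s_k)^2}{1-\epsilon},\qquad 
\omega^2+\sqrt{\tfrac2\pi}\,\lambda\omega=\frac{T+\epsilon\lambda^2/2}{1-\epsilon},\tag{1}
$$
with $\omega>0$ and $T=\epsilon(\sigma^2+D)/2$. The factor $\sqrt{2/\pi}$ comes from the Gaussian hypothesis.

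## 3 Preliminaries

### 3.1 Basic assumptions

- **(A1)** The vectors $\mathbf x_n$ are i.i.d. $N(0,P_x\mathbf I)$.
- **(A2)** The $v_n$ are i.i.d., centered and independent of the input. Also $P_v>0$ and $Ev_n^4\le KP_v^2$ for some $K\ge3$.
- **(A3)** The margin $\eta=1-\gamma-\mu/\mu_{\max}$ is positive.

(A1) and (A2) are the usual precise form of assumptions (i) and (ii) of [1], with a finite fourth moment added. (A3) replaces assumption (iii), which reads $\gamma\ll1$. For the optimal parameters of the first experiment in [1] (40 dB, taking $P_x=1$), one has $\gamma\approx0.09$ and $\eta\approx0.5$. Assumptions (iv)–(vi) of [1] are not used.

### 3.2 A law for each tap

No classification of the coefficients is needed. For $T>0$ define
$$
U_k(w)=\tfrac12(w-s_k)^2+p(w),\qquad \nu_{k,T}(w)\propto e^{-U_k(w)/T},\qquad M_k(T)=\int (w-s_k)^2\nu_{k,T}(w)\,dw,
$$
and $M=\sum_kM_k$. Each probability density $\nu_{k,T}$ consists of four Gaussian pieces, so $M$ is explicit in terms of the error function. The predicted MSD $D_*$ is defined by
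$$
\boxed{\,D_*=M(T_*),\qquad T_*=\tfrac{\mu}{2}\,(P_v+P_xD_*)\,}\tag{2}
$$
Let $T_0=\mu P_v/2$. The normalized attraction strength is $\theta=\lambda/\sqrt{T_0}$.

**Lemma 1.** *Under (A3), the map $u\mapsto\sqrt{M(\epsilon(\sigma^2+u^2)/2)}$ is Lipschitz on $[0,\infty)$ with constant $\sqrt{1-\eta}$. Hence (2) has a unique solution, which is found by iteration. Moreover*
$$
\frac{T}{\sqrt T+\lambda}\le\sqrt{M_k(T)}\le\sqrt T+\lambda,\qquad T_0\le T_*\le\frac{4(1+\theta)^2}{\eta^2}\,T_0 .\tag{3}
$$

See Appendix A for the proof. Write $\Pi=\bigotimes_k\nu_{k,T_*}$ and $\|X\|_r=(E|X|^r)^{1/r}$. The Wasserstein distance $W_2$ between two laws is the least value of $\|X-Y\|_2$ over their couplings.

## 4 Performance analysis

### 4.1 Stability

The step-size limit of [1] needs no hypothesis on the weights. The following routine fact is also proved in Appendix A.

**Lemma 2.** *Assume (A1) and (A2). If $\mu>\mu_{\max}$, then $D_n\to\infty$. If $\mu<\mu_{\max}$, then $D_n$ is bounded. If in the latter case the noise is Gaussian, then $\mathbf w_n$ converges in law to a unique stationary law, and $D_n$ converges to the MSD $D_\infty$ of that law.*

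### 4.2 Steady-state distribution

**Theorem 1.** *Assume (A1)–(A3). There is an absolute constant $C$ such that, for all $n$,*
$$
W_2\big({\rm law}(\mathbf w_n),\Pi\big)\le(1-\epsilon\eta)^{n/2}\big(|\mathbf h_0|+\sqrt{D_*}\big)+\frac C\eta\left(\sqrt{\frac{KT_*}{m}}+\alpha\kappa\sqrt L\right).\tag{4}
$$
*The same bound holds for $\big\||\mathbf h_n|-\sqrt{D_*}\big\|_2$, and therefore for $|\sqrt{D_n}-\sqrt{D_*}|$.*

The proof occupies Appendices B and C.

*Remark 1:* By (3), $\sqrt{D_*}\ge\sqrt{LT_*}/(1+\theta)$. Also $\alpha\kappa\sqrt L\le\theta\sqrt{T_*/L}$. For fixed $\eta$ and $K$, formula (2) is therefore asymptotically exact as $L\to\infty$ whenever $\theta=o(\sqrt L)$. The scaling of [8] corresponds to fixed $\theta$.

### 4.3 Mean square steady-state performance

For bounded $\theta$, Theorem 1 gives a relative error $O(L^{-1/2})$. The error in the MSD is in fact much smaller.

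**Theorem 2.** *Assume (A1)–(A3) with Gaussian noise. For any $\eta_0>0$ and $\theta_0<\infty$ there is a constant $C(\eta_0,\theta_0)$ such that, whenever $\eta\ge\eta_0$ and $\theta\le\theta_0$,*
$$
\left|\frac{D_\infty}{D_*}-1\right|\le C(\eta_0,\theta_0)\,\mu P_x\le\frac{2C(\eta_0,\theta_0)}{L+2}.\tag{5}
$$
*This holds for every $L$ and every $\mathbf s\in\mathbb R^L$.*

Appendix D contains the proof.

*Remark 2:* The order $\mu P_x$ in (5) cannot be improved for any $L$. When $\kappa=0$, one has $D_*=\mu P_vL/(2-\epsilon L)$ and $D_\infty=\mu P_vL/(2-\epsilon(L+2))$, so $D_\infty/D_*-1\ge\epsilon$.

*Remark 3:* Formula (2) simplifies for long filters, where it can be compared with (1). Define
$$
\phi(\vartheta)=1+\vartheta^2-\frac{\vartheta e^{-\vartheta^2/2}}{\int_\vartheta^\infty e^{-u^2/2}du},
$$
and let $\phi^{\rm G}(\vartheta)$ solve $\phi^{\rm G}+\vartheta\sqrt{2\phi^{\rm G}/\pi}=1$.

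**Corollary 1.** *Assume (A1) and (A2) with Gaussian noise, and fix $P_x,P_v,\alpha$. Let $L\to\infty$ with $\epsilon L=\delta\in(0,2)$, $\lambda\sqrt L=\lambda_0>0$ and $Q/L\to\bar q<1$. If $\bar q>0$, suppose that the empirical law of the nonzero coefficients converges weakly to a law with no atom at $0$, and let $\bar g$ be the mean of $(1-\alpha|s|)_+^2$ under that law. If $\bar q=0$, put $\bar g=0$. Then $D_\infty$ converges to the unique solution $\bar D$ of*
$$
\bar D=t\big[\bar q+(1-\bar q)\phi(\lambda_0/\sqrt t)\big]+\bar q\bar g\lambda_0^2,\qquad t=\tfrac\delta2(\sigma^2+\bar D).\tag{6}
$$
*The prediction $D^{\rm G}$ converges to the solution $\bar D^{\rm G}$ of (6) with $\phi^{\rm G}$ in place of $\phi$. One always has $\bar D^{\rm G}<\bar D$. For $\bar q=0$, the ratio $\bar D/\bar D^{\rm G}$ tends to $4/\pi$ as $\lambda_0\to\infty$.*

In this limit $\gamma\to0$, so the discrepancy occurs within the range of assumption (iii) of [1].

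**Corollary 2.** *In the same setting, let $\bar q\bar g>0$, and let $\vartheta_{\rm opt}$ minimize $J(\vartheta)=\bar q+(1-\bar q)\phi(\vartheta)+\bar q\bar g\vartheta^2$ on $[0,\infty)$. The minimum $J_{\min}$ is less than $1$, and $\bar D$ is minimized by*
$$
\kappa_{\rm opt}=\frac{\mu P_x\vartheta_{\rm opt}}{2\alpha}\sqrt{\frac{\mu P_v}{2-\delta J_{\min}}},\qquad\text{with}\qquad \bar D_{\min}=\frac{\delta\sigma^2J_{\min}}{2-\delta J_{\min}} .
$$

Thus $\vartheta_{\rm opt}$ depends on neither the step size nor the noise power. Both corollaries are proved in Appendix E.

*Remark 4:* A condition like (A3) is needed for (2) to determine the MSD. Assumption (A3) reads $\gamma<(2-\epsilon L)/2-\epsilon$. Appendix E shows that (2) can have three solutions when $\mu<\mu_{\max}$ and $2-\epsilon L\le\gamma<1$.

*Remark 5:* The proofs of both theorems use only two properties of the penalty: $|p'|\le\lambda$, and $p'-\lambda\,{\rm sgn}$ is Lipschitz with slopes in $[-\gamma,0]$. The theorems therefore also cover ZA-LMS and reweighted ZA-LMS [3].

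## 5 Conclusion

Under the independence model, equation (2) gives the steady-state MSD of $l_0$-LMS with a relative error of optimal order and with no hypothesis on the tap-weights. The Gaussian hypothesis causes an error that persists for long filters. The constants here have not been optimized, and the dependence between successive input vectors of a tapped delay line is not treated.

## Appendix A: Conventions and proofs of Lemmas 1 and 2

Dividing input and noise by $\sqrt{P_x}$, we take $P_x=1$. A superscript $+$ denotes the next iterate. Write $V=|\mathbf h|^2$, $U(\mathbf w)=\sum_kU_k(w_k)$, $b_k(w)=w-s_k+p'(w)$ and $\mathbf b(\mathbf w)=(b_k(w_k))_k$. The function $b_k^0=b_k-\lambda\,{\rm sgn}$ is Lipschitz with slopes in $[m,1]$. Under (A3), $U$ is $m$-strongly convex and $\epsilon(L+2)<2$.

Four standard results are used.

- The Langevin equation
$$
d\mathbf Y_t=-\mathbf b(\mathbf Y_t)\,dt+d\boldsymbol\xi_t,\qquad \boldsymbol\xi_t=\sqrt{2T}\,\mathbf B_t,\tag{7}
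$$
with $\mathbf B$ a Brownian motion, splits into scalar equations. It has a unique strong solution, which is reversible for $\bigotimes_k\nu_{k,T}$. See [15, §5.5] for scalar diffusions.
- Under that product law, a 1-Lipschitz function has variance at most $T/m$ [16].
- Martingale differences satisfy Burkholder's inequality $\|\sum_jX_j\|_r^2\le C_r\sum_j\|X_j\|_r^2$ for $r\ge2$.
- Harris' theorem [17]: suppose $E[V^+|\mathbf w]\le cV+C$ with $c<1$, and the transition laws from each sublevel set of $V$ dominate a common nonzero measure. Then there is a unique invariant law, and expectations of functions bounded by $1+V$ converge to their invariant values.

**Proof of Lemma 1.** Drive stationary solutions of (7) for $T$ and $T'$ by the same Brownian motion. Strong convexity gives
$$
\tfrac d{dt}E|\mathbf Y_t-\mathbf Y_t'|^2\le-2mE|\mathbf Y_t-\mathbf Y'_t|^2+2L(\sqrt T-\sqrt{T'})^2 .
$$
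Letting $t\to\infty$ yields $|\sqrt{M(T)}-\sqrt{M(T')}|\le\sqrt{L/m}\,|\sqrt T-\sqrt{T'}|$. The map in the lemma thus has Lipschitz constant at most $\sqrt{\epsilon L/(2m)}\le\sqrt{1-\eta}$.

Integration by parts gives $\int(w-s_k)b_k\nu_{k,T}=T$. Hence $|M_k-T|\le\lambda\sqrt{M_k}$, which implies the first part of (3). Since $T_*=T_0+\epsilon D_*/2$, we then have $\sqrt{T_*}\le\sqrt{T_0}+\sqrt{1-\eta}\,\sqrt{T_*}+\lambda$. This implies the second part. ∎

**Proof of Lemma 2.** Gaussian moment factoring gives
$$
E[V^+|\mathbf w]=\big(1-2\epsilon+\epsilon^2(L+2)\big)V+\epsilon^2\sigma^2L-2\epsilon(1-\epsilon)\mathbf h^{\rm T}p'(\mathbf w)+\epsilon^2|p'(\mathbf w)|^2,\tag{8}
$$
and $|p'(\mathbf w)|\le\lambda\sqrt L$.

If $\mu>\mu_{\max}$, then $E[V^+|\mathbf w]\ge(1+c)V-C$ for some $c,C>0$. Hence $E[V_n|\mathbf w_1]\to\infty$ on $\{V_1>C/c\}$. This event has positive probability because $e_0\mathbf x_0$ is unbounded.

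If $\mu<\mu_{\max}$, then $E[V^+|\mathbf w]\le cV+C$ with $c<1$, so $D_n$ is bounded. For Gaussian noise, $(e,\mathbf x)$ has a positive density that is jointly continuous in its argument and in $\mathbf w$. Restricting to $e\in[1,2]$ shows that the density of $e\mathbf x$ is bounded below on balls, uniformly for bounded $\mathbf w$. Since $g$ is bounded, Harris' theorem applies. ∎

## Appendix B: A comparison chain

In Appendices B and C, $T=T_*$ and the constants $C$ are absolute.

Let $v$ (a noise sample), $Z\sim N(0,1)$ and $\mathbf G\sim N(0,\mathbf I)$ be independent. Put
$$
e_*=v-\sqrt{D_*}\,Z,\qquad \tau=\epsilon e_*^2/(\sigma^2+D_*).
$$
Then $E\tau=\epsilon$, $E\tau^2\le K\epsilon^2$ and $2T\tau=\epsilon^2e_*^2$. On an enlarged probability space we can therefore write $\epsilon e_*\mathbf G=\boldsymbol\xi_\tau$, with $\mathbf B$ independent of $\tau$.

For $\mathbf y\in\mathbb R^L$, let $\mathbf z$ minimize $\epsilon U(\mathbf z)+|\mathbf z-\mathbf y|^2/2$. Thus $\mathbf y=\mathbf z+\epsilon\boldsymbol\beta$ with $\beta_k\in\partial U_k(z_k)$.

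**Lemma 3.** *The chain $\mathbf y^+=\mathbf z+\boldsymbol\xi_\tau$ has a stationary law within $W_2$ distance $C\sqrt{K\epsilon LT/m}$ of $\Pi$.*

**Proof.** *Step 1: a stationary pair.* Consider the update $(\mathbf y,\mathbf Y_0)\mapsto(\mathbf z+\boldsymbol\xi_\tau,\mathbf Y_\tau)$, where $\mathbf Y$ solves (7). For two copies with the same $(\tau,\mathbf B)$, the two components contract by the factors $(1+\epsilon m)^{-1}$ and $e^{-m\tau}$. The update is thus a strict contraction in $W_2$. It has an invariant law with finite second moment, whose second marginal is $\Pi$. Start from this law.

Let $\tau^*$ be independent of everything else, with density $P(\tau>t)/\epsilon$. Then $E\int_0^\tau F_t\,dt=\epsilon EF_{\tau^*}$ for processes $F$ independent of $\tau$. Fix a tap, drop its index, and put
$$
\xi^*=\xi_{\tau^*},\quad z^*=z+\xi^*,\quad Y=Y_0,\quad Y^*=Y_{\tau^*},\quad a^2=E(\xi^*)^2\le K\epsilon T .
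$$
Since $\mathbf Y_{\tau^*}\sim\Pi$ and $\|y^+-z^*\|_2\le\sqrt{2\epsilon T}+a$, it suffices to prove
$$
E(z^*-Y^*)^2\le Ca^2/m.\tag{9}
$$
Translate the line so that $EY=0$. Let $o$ be the point where $b$ jumps by $2\lambda$, and let $c$ be the minimizer of $U$. Put $\ell=E|Y-c|$ and $\Lambda=\ell+|o-c|$. For $F\in C^2$ with bounded $F''$, stationarity and Itô's formula give
$$
EF(y)-EF(z)=\epsilon T\,EF''(z^*).\tag{10}
$$

*Step 2: reduction to one function.* Let $S(w)=\nu(w)^{-1}\int_w^\infty t\,\nu(t)dt>0$ be the Stein kernel of $\nu$ [12]. It satisfies $S'=bS/T-w$ and $ES(Y)=EY^2$. Also $S\le T/m$. Indeed, $(T-mS(w))\nu(w)=\int_w^\infty(b(t)-mt)\nu(t)dt$, and this is nonnegative because $b(t)-mt$ is nondecreasing with mean zero.

Choose $f$ with $f'=S/T$, so that $Tf''-bf'=-w$. Applying (10) to a primitive of $f$, which is convex, gives
$$
E[\beta f(z)]\le ES(z^*).
$$
Next, $E[yf(Y)]=E[(z+\xi_\tau)f(Y_\tau)]$ by stationarity. Itô's formula applies because $f'$ is locally Lipschitz, and gives
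$$
E[\beta f(Y)]=2EY^2-E[z^*Y^*].
$$
Finally let $H(w)=S(w)+w^2/2$, so that $H'=bf'$ and $EH(Y)=\frac32EY^2$. Since $b$ is monotone and $f'>0$,
$$
\beta\big(f(Y)-f(z)\big)\le H(Y)-H(z).
$$
The last three displays combine to give
$$
\tfrac12E(z^*-Y^*)^2\le EH(z^*)-EH(z).\tag{11}
$$

*Step 3: the curvature of $H$.* The ratio $R(w)=P(Y>w)/\nu(w)$ is nonincreasing by convexity of $U$. It satisfies $R(w)\le T/b(w+)$ when $b(w+)>0$. Moreover $S(w)=R(w)E[Y|Y>w]$, and
$$
0\le E[Y|Y>w]=w+E[R(Y)|Y>w]\le w+R(w).
$$
Hence
$$
b(w+)S(w)/T\le w+R(w)\qquad\text{if } b(w+)>0.\tag{12}
$$
So $S'\le R\le T/b$ where $b>0$. By reflection, $bS'\le T$ almost everywhere. Away from $o$ it follows that $H''=(b'S+bS')/T\le2/m$.

At $o$, the derivative $H'$ jumps by $A=2\lambda S(o)/T$. Suppose $\lambda>0$. After a reflection we may assume $b(o+)\ge\lambda$, so that $o\ge c$. Since $\nu\le\nu(c)$, we have $\ell\ge1/(4\nu(c))$, and thus $R(o)\le R(c)\le4\ell$. Also $|c|\le\ell$. Now (12) gives $A\le2(o+R(o))\le10\Lambda$.

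The function $H(w)-w^2/m-A|w-o|/2$ is concave. The variable $\xi^*$ is symmetric and independent of $z$. Jensen's inequality therefore gives
$$
EH(z^*)-EH(z)\le a^2/m+5\Lambda\,E\big(|\xi^*|-|z-o|\big)_+ .\tag{13}
$$

*Step 4: the mass near $o$.* By (10), $E\beta=0$, and $z^*$ has density
$$
\psi(t)=\frac{E[(y-t)_+-(z-t)_+]}{\epsilon T}=\frac{E[(t-y)_+-(t-z)_+]}{\epsilon T}.
$$
So $T\psi(t)$ is at most both $E[\beta_+;y>t]$ and $E[\beta_-;y<t]$. The numbers $\beta$, $z-c$ and $y-c$ have a common sign. Thus (10) with $F=(w-c)^2$ gives
$$
E|\beta||z-c|\le T,\qquad E|\beta||y-c|\le2T .
$$
The second inequality implies $\psi(t)\le2/|t-c|$.

Let $\bar b$ be the smaller of $b((c+\ell/2)+)$ and $-b((c-\ell/2)-)$. From $T=E[(Y-c)b(Y)]\ge\bar b\,\ell/2$ we get $\bar b\le2T/\ell$. Using the side that attains $\bar b$,
$$
T\psi\le E\beta_+=E\beta_-\le\bar b+E\big[|\beta|;|z-c|>\ell/2\big]\le4T/\ell .
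$$
Together, the two bounds give $\psi(t)\le6/(\ell+|t-c|)$. Hence $P(|z^*-o|\le t)\le24t/\Lambda$ for $t\le\Lambda/2$, and trivially for larger $t$.

Since $P(|\xi^*|\le2a)\ge3/4$, we obtain $P(|z-o|\le t)\le32(t+2a)/\Lambda$. Integrating over $0\le t\le|\xi^*|$ bounds the last expectation in (13) by $80a^2/\Lambda$. With (11), this proves (9). ∎

## Appendix C: Proof of Theorem 1

Put $\mathcal E=\sqrt{KT/m}+\epsilon\lambda\sqrt L$. For $\mathbf Y\sim\Pi$ we have $E|\mathbf Y-\mathbf s|^2=D_*$, and so
$$
E\big(|\mathbf Y-\mathbf s|-\sqrt{D_*}\big)^2\le2\,{\rm Var}\,|\mathbf Y-\mathbf s|\le2T/m.\tag{14}
$$
Let $\mathbf y_n$ be the stationary chain of Lemma 3. We have $\epsilon D_*\le2T$, $|\beta_k|\le|z_k-s_k|+\lambda$, and $\|\mathbf z-\mathbf s\|_2\le\|\mathbf y-\mathbf s\|_2$ by stationarity. With Lemma 3 and (14), these give
$$
\big\||\mathbf y-\mathbf s|-\sqrt{D_*}\big\|_2+\sqrt\epsilon\,\|\mathbf z-\mathbf s\|_2+\epsilon\|\boldsymbol\beta\|_2\le C\mathcal E.\tag{15}
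$$

*Step 1: coupling the noise.* Let $\mathbf u=\mathbf h/|\mathbf h|$, or a fixed unit vector if $\mathbf h=0$. With a fresh $Z'\sim N(0,1)$, set
$$
Z=\mathbf u^{\rm T}\mathbf x,\qquad \mathbf G=\mathbf x+(Z'-Z)\mathbf u .
$$
Then $(v,Z,\mathbf G)$ is independent of the past and has the law used in Appendix B. Use it to drive $\mathbf y$. With $\mathbf d=\mathbf w-\mathbf y$,
$$
\mathbf d^+=\mathbf w-\epsilon\mathbf b(\mathbf w)-\mathbf z+\boldsymbol\zeta,\qquad \boldsymbol\zeta=\epsilon(e\mathbf x+\mathbf h-e_*\mathbf G).
$$
The component of $\boldsymbol\zeta/\epsilon$ orthogonal to $\mathbf u$ is $(\sqrt{D_*}-|\mathbf h|)Z(\mathbf x-Z\mathbf u)$. The component along $\mathbf u$ is $vZ-|\mathbf h|(Z^2-1)-e_*Z'$. So $\boldsymbol\zeta$ is centered given the past, and
$$
\epsilon^{-2}E\big[|\boldsymbol\zeta|^2\,\big|\,\mathbf w,\mathbf y\big]=(L-1)(|\mathbf h|-\sqrt{D_*})^2+2|\mathbf h|^2+2\sigma^2+D_* .
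$$
Minkowski's inequality gives
$$
\|\boldsymbol\zeta\|_2\le\epsilon\sqrt{L+1}\,\big\||\mathbf h|-\sqrt{D_*}\big\|_2+\sqrt{6\epsilon T}.\tag{16}
$$

*Step 2: the drift.* Write $\langle t\rangle=(|t|-3\epsilon\lambda)_+$. For one tap, $\beta=b^0(z)+\lambda\chi$ with $\chi\in\partial|z|$. Put $\Delta=\epsilon\lambda({\rm sgn}\,w-\chi)$, so that $|\Delta|\le2\epsilon\lambda$ and $\Delta(w-z)\ge0$. For some $\rho\in[0,1-\epsilon m]$,
$$
w-\epsilon b(w)-z=\rho d-\Delta-\epsilon\big(b^0(y)-b^0(z)\big).
$$
The last term has modulus at most $\epsilon^2|\beta|$. For the rest there are two cases.

- If $\Delta d\ge0$, then $|\rho d-\Delta|\le\max(\rho|d|,2\epsilon\lambda)$, so $\langle\rho d-\Delta\rangle\le(1-\epsilon m)\langle d\rangle$.
- If $\Delta d<0$, then $d(w-z)\le0$. Since $w-z=d+\epsilon\beta$, this forces $|d|\le\epsilon|\beta|$, so $\langle\rho d-\Delta\rangle\le\epsilon|z-s|$.

*Step 3: the recursion.* Let $\Psi_n^2=\sum_kE\langle d_{k,n}\rangle^2$. The function $\langle\cdot\rangle^2$ has a 2-Lipschitz derivative, so adding $\boldsymbol\zeta$ increases this sum by at most $\|\boldsymbol\zeta\|_2^2$. By (15), $\||\mathbf h_n|-\sqrt{D_*}\|_2\le\Psi_n+C\mathcal E$. Combining Step 2 with (15) and (16),
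$$
\Psi_{n+1}^2\le\Big(\sqrt{(1-\epsilon m)^2\Psi_n^2+C\epsilon\mathcal E^2}+C\epsilon\mathcal E\Big)^2+\big(\epsilon\sqrt{L+1}\,\Psi_n+C\sqrt\epsilon\,\mathcal E\big)^2 .
$$
Since $(1-\epsilon m)^2+\epsilon^2(L+1)\le1-2\epsilon\eta$, we get
$$
\Psi_{n+1}^2\le(1-2\epsilon\eta)\Psi_n^2+C\epsilon\mathcal E\Psi_n+C\epsilon\mathcal E^2\le(1-\epsilon\eta)\Psi_n^2+C\epsilon\mathcal E^2/\eta .
$$
Thus $\Psi_n\le(1-\epsilon\eta)^{n/2}\Psi_0+C\mathcal E/\eta$, where $\Psi_0\le|\mathbf h_0|+\sqrt{D_*}+C\mathcal E$. Both $W_2({\rm law}(\mathbf w_n),\Pi)$ and $\||\mathbf h_n|-\sqrt{D_*}\|_2$ are at most $\Psi_n+C\mathcal E$. ∎

## Appendix D: Proof of Theorem 2

Rescale the weights, the system and the noise so that $T_*=1$, and write $\nu_k=\nu_{k,1}$. Constants now depend only on $\eta_0$, $\theta_0$ and on moment orders, of which finitely many are used. By (3) and $|p'|\le\lambda$,
$$
\lambda\le C,\qquad T_0\ge1/C,\qquad L/C\le D_*\le CL,\qquad \nu_k(w)\le Ce^{-(w-s_k)^2/4}.\tag{17}
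$$
By Theorem 1 and Lemma 2, the stationary filter satisfies
$$
W_2({\rm law}(\mathbf w),\Pi)\le C,\qquad \|\sqrt V-\sqrt{D_*}\|_2\le C.\tag{18}
$$
We must show that $D_\infty-D_*=O(\epsilon L)$. This follows from (18) when $\epsilon$ is bounded below, so we may assume that $\epsilon$ is small.

Steps 1–3 show that each tap satisfies the stationary equation of a diffusion up to $O(\epsilon)$, despite the jump in the attractor. Step 4 controls the fluctuation of the diffusion coefficient, and Step 5 concludes.

### Step 1: Moments

Start the filter at $\mathbf h_0=0$. By (8), $E[V^+|\mathbf w]\le(1-\epsilon\eta)V+C\epsilon L$. Also
$$
V^+-V=2\epsilon\,\mathbf h^{\rm T}(e\mathbf x-p'(\mathbf w))+\epsilon^2|e\mathbf x-p'(\mathbf w)|^2 .
$$
Given $\mathbf w$, the error $e$ is Gaussian with variance $\sigma^2+V\le2/\epsilon+V$. So the conditional $L^r$ norm of $V^+-V$ is at most $C(\sqrt{\epsilon V}+\epsilon(L+V))$. With $\bar V=\max_{j\le n}\|V_j\|_r<\infty$, Burkholder's inequality gives
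$$
\|(V_n-CL)_+\|_r\le C\big(\sqrt{\bar V}+\sqrt\epsilon\,(L+\bar V)\big).
$$
For small $\epsilon$ this forces $\bar V\le CL$.

Likewise, $h_k^+$ equals $(1-\epsilon)h_k-\epsilon p'(w_k)$ plus a martingale difference of $L^r$ norm $O(\sqrt\epsilon)$. Apply Burkholder's inequality again and let $n\to\infty$. In steady state,
$$
\|(V-CL)_+\|_r\le C\sqrt L,\qquad \|V^+-V\|_r\le C,\qquad \|h_k\|_r\le C.\tag{19}
$$

From now on the filter is stationary. Until the end of Step 3, fix a tap and drop its index, so that subscripts denote time. Put
$$
a=\sqrt{2\epsilon},\qquad \varsigma=1+|s|,\qquad \varrho_n^2=\tfrac\epsilon2(\sigma^2+V_n-h_n^2).
$$
Regressing this tap's input on $e_n$ gives the exact representation
$$
w_{n+1}=\tilde w_n+\epsilon A_n,\qquad \tilde w_n=w_n+a\varrho_nZ_nG_n,\qquad A_n=-p'(w_n)-Z_n^2h_n .
$$
Here $Z_n=e_n/\sqrt{\sigma^2+V_n}$ and $G_n$ are independent standard normals, independent of the past. By (17) and (19),
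$$
\varrho_n\ge1/C,\quad \|\varrho_n\|_r\le C,\quad P(\varrho_n>C)\le C\epsilon^2,\quad \|\varrho_{n+1}-\varrho_n\|_r\le C\epsilon.\tag{20}
$$

### Step 2: Probabilities of small intervals

For $c\le s$ let $F(w)=(c-w)_+$, and for $c>s$ let $F(w)=(w-c)_+$. Symmetry of $G_0$, convexity of $F$ and the identity $EF(w_1)=EF(w_0)$ give
$$
\tfrac12E\big(a\varrho_0|Z_0G_0|-|w_0-c|\big)_+=E[F(\tilde w_0)-F(w_0)]\le\epsilon E\big[|A_0|;\,|\tilde w_0-s|\ge|c-s|\big].
$$
The left side is at least $aP(|w_0-c|\le a)/C$. By Markov's inequality, for any fixed $r$,
$$
P(|w_0-c|\le a)\le Ca(1+|c-s|)^{-r}.\tag{21}
$$

Let $\Omega=1+|h_0|+\varrho_0$ and fix $q\ge2$. We claim that
$$
E\big[\Omega^q;\,|w_0|\le at\Omega^q\big]\le Cat\qquad(t\ge1).\tag{22}
$$
The event $at\Omega^q\ge1$ contributes at most $atE\Omega^{2q}$. The event $\varrho_0>C$ contributes $O(\epsilon)$ by (20) and Cauchy–Schwarz. On the remainder, $|w_0|\le1$ and $\Omega\le C\varsigma$. There $w_0$ lies in a union of $Ct\varsigma^q$ intervals of radius $a$ centered in $[-1,1]$, and (21) with $r=2q$ proves the claim.

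Two successive steps give a bound at the finer scale $\epsilon$. Put
$$
\Sigma=Z_0G_0+Z_1G_1,\qquad N=|(Z_0,G_0,Z_1,G_1)|,\qquad R=\Omega^q(1+N)^q .
$$
For $y\in\mathbb R$ and $t\ge1+|y|$,
$$
E\big[R;\,|w_0+a\varrho_0(\Sigma+y)|\le\epsilon tR\big]\le C\epsilon t^2.\tag{23}
$$
To prove this, note that on $\{N\ge j\}$ the $N(0,\mathbf I_4)$ density is at most $4e^{-j^2/4}$ times the $N(0,2\mathbf I_4)$ density. Under the latter, $\Sigma$ has a Laplace law, whose density is bounded. Thus $P(\Sigma\in I,N\ge j)\le C|I|e^{-j^2/4}$ for every interval $I$.

On $\{j\le N<j+1\}$ we have $R\le R_j:=\Omega^q(j+2)^q$. There the event in (23) forces $|w_0|\le CatR_j$. It also confines $\Sigma$ to an interval of length $CatR_j$ determined by $\mathbf w_0$. The left side of (23) is therefore at most
$$
\sum_{j\ge0} Cat\,e^{-j^2/4}\,E\big[R_j^2;\,|w_0|\le CatR_j\big].
$$
Now (22), with $2q$ in place of $q$, gives (23).

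### Step 3: The stationary equation of one tap

Define $f$ by $f'(w)=-\nu(w)^{-1}\int_w^\infty((u-s)^2-M_k(1))\nu(u)\,du$. Then
$$
f''-bf'=(w-s)^2-M_k(1),\tag{24}
$$
and this equation also defines $f''(0)$. For $w\ge s$ and $t\ge0$, we have $\nu(w+t)/\nu(w)\le e^{-(w-s)t-t^2/2+\lambda t}$. This bound and its reflection give $|f'(w)|\le C(1+|w-s|)$. By (24), $|f''(w)|\le C(1+|w-s|)^2$, and
$$
|f''(u)-f''(u')|\le C(1+|u-s|+|u'-s|)^3|u-u'|+C\lambda\varsigma\,\mathbf 1\{uu'\le0\}.\tag{25}
$$
When $uu'\le0$, one has $\varsigma\le1+|u-s|+|u'-s|$. The aim of this step is
$$
E\big[\varrho_0^2f''(w_0)-b(w_0)f'(w_0)\big]=O(\epsilon).\tag{26}
$$

*Drift.* Taylor's formula gives $E[f(w_1)-f(\tilde w_0)]=\epsilon E[A_0f'(\tilde w_0)]+O(\epsilon^2)$. Averaging over the sign of $G_0$,
$$
E\big[A_0(f'(\tilde w_0)-f'(w_0))\big]=\tfrac12E\Big[A_0\int_0^{a\varrho_0|Z_0G_0|}\big(f''(w_0+u)-f''(w_0-u)\big)du\Big].
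$$
This is $O(a^2)$ by (25) and by (22), applied conditionally on $(Z_0,G_0)$. Since $E[A_0|\mathbf w_0]=-b(w_0)$ and $Ef(w_1)=Ef(w_0)$,
$$
E[f(\tilde w_0)-f(w_0)]=\epsilon E[b(w_0)f'(w_0)]+O(\epsilon^2).\tag{27}
$$

*Noise.* Let $\mathsf k$ be the law of $Z_0G_0$, and let $\mathsf k^*$ be the law with density $y\mapsto E(|Z_0G_0|-|y|)_+$. Taylor's formula with integral remainder reads
$$
E[f(\tilde w_0)-f(w_0)\,|\,\mathbf w_0]=\epsilon\varrho_0^2\int f''(w_0+a\varrho_0y)\,\mathsf k^*(dy).
$$
The characteristic functions are $\hat{\mathsf k}(t)=(1+t^2)^{-1/2}$ and $\hat{\mathsf k}^*=2(1-\hat{\mathsf k})/t^2=2\hat{\mathsf k}^2/(1+\hat{\mathsf k})$. They yield the exact factorization
$$
\mathsf k^*-\delta_0=(\mathsf k-\delta_0)*\mathsf n,\qquad \mathsf n=\delta_0+\mathsf k-\tfrac12\mathsf k^*,
$$
where $\delta_0$ is the unit mass at $0$. The measure $|\mathsf n|$ has moments of all orders. With $\Phi(w,\varrho)=\varrho^2\int f''(w+a\varrho y)\,\mathsf n(dy)$, we obtain
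$$
E[f(\tilde w_0)-f(w_0)]=\epsilon E[\varrho_0^2f''(w_0)]+\epsilon E[\Phi(\tilde w_0,\varrho_0)-\Phi(w_0,\varrho_0)].\tag{28}
$$

*Corrector.* By stationarity, the last expectation equals $E[\Phi(\tilde w_1,\varrho_1)-\Phi(w_2,\varrho_2)]$. For fixed $y$, the two arguments of $f''$ are
$$
u=\tilde w_1+a\varrho_1y,\qquad u'=u+\epsilon A_1+ay(\varrho_2-\varrho_1).
$$
By (20), the change in the factor $\varrho^2$ and the first term of (25) contribute $O(\epsilon)$ times a polynomial in $|y|$. The event $\max_{j=0,1}|\varrho_{j+1}-\varrho_j|>a$ has probability $O(\epsilon^2)$, so by Cauchy–Schwarz it contributes the same order.

Outside that event, use the identity
$$
u=w_0+a\varrho_0(\Sigma+y)+\epsilon A_0+a(\varrho_1-\varrho_0)(Z_1G_1+y).
$$
Take a large fixed $q$ and $t=C(1+|y|)$. If $uu'\le0$, then $|u|\le|u-u'|$, so the event in (23) occurs, and $\varrho_1^2\varsigma\le tR$. The jump term of (25) thus contributes at most $C\epsilon t^3$.

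Integrating against $|\mathsf n|$ shows that the last expectation in (28) is $O(\epsilon)$. Comparing (27) with (28) proves (26).

### Step 4: Fluctuation of the diffusion coefficient

Restore the tap indices. For tap $k$ we have $\varrho^2=1+\frac\epsilon2(V-D_*)-\frac\epsilon2h_k^2$. Summing (26) over $k$ and using (24),
$$
D_\infty-D_*=-\frac\epsilon2E\Big[(V-D_*)\sum_kf_k''(w_k)\Big]+O(\epsilon L).\tag{29}
$$
Put $\Xi(\mathbf w)=\sum_k\big(f_k''(w_k)-\int f_k''\nu_k\big)$. This step proves
$$
E|(V-D_*)\,\Xi(\mathbf w)|\le CL.\tag{30}
$$

*Sign disagreements.* Couple $\mathbf w$ optimally with $\mathbf Y\sim\Pi$. Put $\mathbf d=\mathbf w-\mathbf Y$ and $I_k=\mathbf 1\{w_kY_k\le0\}$. By (18), $\|\mathbf d\|_2\le C$.

Advance $\mathbf w$ by one iteration, with the noise coupling of Appendix C, and advance $\mathbf Y$ to $\mathbf Y_\tau$ by (7). Then
$$
\mathbf d^+=\mathbf d-\epsilon\mathbf b(\mathbf w)+\int_0^\tau\mathbf b(\mathbf Y_t)\,dt+\boldsymbol\zeta ,
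$$
and $E|\mathbf d^+-\mathbf d|^2\le C\epsilon$ by (16)–(18). The marginals are unchanged, so optimality gives $E|\mathbf d^+|^2\ge E|\mathbf d|^2$. With $\mathbf Y^*=\mathbf Y_{\tau^*}$, it follows that
$$
E[\mathbf d^{\rm T}\mathbf b(\mathbf w)]\le E[\mathbf d^{\rm T}\mathbf b(\mathbf Y^*)]+C .
$$
Convexity gives $(\mathbf w-\mathbf Y^*)^{\rm T}\mathbf b(\mathbf Y^*)\le U(\mathbf w)-U(\mathbf Y^*)$. Reversibility gives
$$
E[(\mathbf Y_t-\mathbf Y)^{\rm T}\mathbf b(\mathbf Y_t)]=\int_0^tE[\mathbf b(\mathbf Y_u)^{\rm T}\mathbf b(\mathbf Y)]\,du\le CLt .
$$
Since $E\tau^*\le C\epsilon$, we conclude that $E[U(\mathbf Y)-U(\mathbf w)+\mathbf d^{\rm T}\mathbf b(\mathbf w)]\le C$. The differentiable part of $U$ is convex, so the quantity in brackets is at least $\lambda\sum_k(|Y_k|-Y_k\,{\rm sgn}\,w_k)$. Therefore
$$
\lambda\,E\sum_k|Y_k|I_k\le C.\tag{31}
$$

*A good event.* Let $R_k=(1+|Y_k-s_k|)^3$ and $\mathcal G=\{V\le C_1L,\ \sum_kR_k^2\le C_1L\}$. For large $C_1$ we have $P(\mathcal G^c)\le CL^{-2}$, by (19) and the fourth-moment bound for independent sums. Also $\|(V-D_*)\Xi(\mathbf w)\|_2\le CL^2$. So $\mathcal G^c$ contributes at most $CL$ to (30).

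Use (25) when $|d_k|\le1$, and the quadratic bound on $f_k''$ otherwise. On $\mathcal G$ this gives
$$
|\Xi(\mathbf w)|\le|\Xi(\mathbf Y)|+C\sqrt L\,|\mathbf d|+C|\mathbf d|^2+C\lambda\sum_k\varsigma_kI_k .
$$
On $\mathcal G$ we also have $|V-D_*|\le C\min(L,\sqrt L\,|\sqrt V-\sqrt{D_*}|)$. Independence gives $\|\Xi(\mathbf Y)\|_2\le C\sqrt L$. By (18) and Cauchy–Schwarz, the first three terms contribute at most $CL$.

*The last term.* Let $\Theta=|V-D_*|\mathbf 1_{\mathcal G}/(C_2L)$, with $C_2$ chosen so that $\Theta\le1/2$. Then $E\Theta^2\le C/L$. With $\mathcal N(u)=\sum_k\varsigma_k\mathbf 1\{|Y_k|\le u\varsigma_k\}$,
$$
\Theta\sum_k\varsigma_kI_k\le\sum_k|Y_k|I_k+\Theta\,\mathcal N(\Theta).
$$
For deterministic $u\le1/2$, the density bound in (17) shows that the mean and variance of $\mathcal N(u)$ are at most $CLu$. Hence
$$
\mathcal D^2=\sum_{j\ge1}\big(\mathcal N(2^{-j})-E\mathcal N(2^{-j})\big)^2
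$$
has mean at most $CL$. Rounding $\Theta$ up to a power of two gives $\Theta\mathcal N(\Theta)\le CL\Theta^2+\Theta\mathcal D$, which has mean at most $C$. Together with (31), this proves (30).

### Step 5: Conclusion

Integration by parts gives $\int(Tf_k''-b_kf_k')\nu_{k,T}=0$. By (24), $M_k(T)-M_k(1)=(1-T)\int f_k''\nu_{k,T}$, and so $\sum_k\int f_k''\nu_k=-M'(1)$. Now (29) and (30) yield
$$
\big(1-\tfrac\epsilon2M'(1)\big)(D_\infty-D_*)=O(\epsilon L).
$$
The number $\frac\epsilon2M'(1)$ is the derivative of the map of Lemma 1 at its fixed point, so it is at most $\sqrt{1-\eta}$. Since $D_*\ge L/C$, the bound (5) follows. ∎

## Appendix E: Proofs of the corollaries and of Remark 4

**Proof of Corollary 1.** Here $\theta$ is constant and $\eta\to1-\delta/2$. By Theorem 2 it suffices to find the limit of $D_*$.

Under $\nu_{k,t/L}$, the variable $u=\sqrt L(w-s_k)$ has density proportional to
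$$
\exp\Big(-\frac{u^2/2+L[p(s_k+u/\sqrt L)-p(s_k)]}{t}\Big).
$$
The term $L[\cdots]$ is bounded in modulus by $\lambda_0|u|$. It tends to $\lambda_0|u|$ if $s_k=0$. It tends to $\lambda_0\,{\rm sgn}(s_k)(1-\alpha|s_k|)_+u$ uniformly for $s_k$ bounded away from $0$.

If $X$ has density proportional to $e^{-u^2/2-\vartheta|u|}$, integration by parts gives $EX^2=1-\vartheta E|X|=\phi(\vartheta)$. By dominated convergence and (3), $M(t/L)$ therefore tends to the right side of the first equation in (6). The contractions of Lemma 1 converge pointwise with a common constant below $1$, so their fixed points converge. This proves (6).

In (1), $\omega^2$ is an increasing function of the right side of its equation, with slope at most $1$. So the right side of the first equation is increasing in $D$, with slope at most $\epsilon L/(2-2\epsilon)\to\delta/2$. The same argument gives $D^{\rm G}\to\bar D^{\rm G}$.

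For $\vartheta>0$, the function $e^{-\vartheta|u|}$ is a nondegenerate mixture of the functions $e^{-cu^2}$. Thus $X$ is a Gaussian variable times an independent nonconstant scale, and $E|X|<\sqrt{2\phi/\pi}$. This gives $\phi>\phi^{\rm G}$. The slope bound then gives $\bar D>\bar D^{\rm G}$.

Finally, $\vartheta^2\phi\to2$ and $\vartheta^2\phi^{\rm G}\to\pi/2$ as $\vartheta\to\infty$. For $\bar q=0$ and $\lambda_0\to\infty$, both values of $t$ tend to $\delta\sigma^2/2$. The ratio of the two MSDs therefore tends to $4/\pi$. ∎

**Proof of Corollary 2.** With $\vartheta=\lambda_0/\sqrt t$, equation (6) becomes
$$
\bar D=tJ(\vartheta),\qquad t=\frac{\delta\sigma^2}{2-\delta J(\vartheta)} .
$$
Every $\vartheta>0$ with $\delta J(\vartheta)<2$ arises from $\lambda_0=\vartheta\sqrt t$, and $\bar D$ increases with $J$. Also $J(0)=1$, $J'(0)<0$ and $J(\vartheta)\to\infty$ as $\vartheta\to\infty$. Substituting the minimizer into $\kappa=\epsilon\lambda/(2\alpha)$ gives the result. ∎

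**Proof of Remark 4.** Equation (2) reads $T=T_0+\epsilon M(T)/2$. Take every $s_k=1/\alpha$ and put $c=(1-\gamma)^{-1/2}$. Near its minimizer, $U_k$ has curvature $1-\gamma$ on the left and $1$ on the right. As $T\to0$, Laplace's method gives
$$
\frac{M_k(T)}{T}\to\frac{1+c^3}{1+c}\ge\frac{1+c^2}{2}=\frac{1-\gamma/2}{1-\gamma}.
$$
Since $\epsilon L/2\ge1-\gamma/2$ and $(1-\gamma/2)^2>1-\gamma$, some $T_2$ satisfies $\epsilon M(T_2)/2>T_2$. This inequality persists when all $s_k$ are increased slightly.

After that change, $M_k(T)/T\to1$ both as $T\to0$ and as $T\to\infty$. So some $T_1<T_2$ satisfies $\epsilon M(T_1)/2<T_1$. For small $P_v$, the function $T_0+\epsilon M(T)/2-T$ is positive near $0$, negative at $T_1$, positive at $T_2$ and negative for large $T$. It has at least three zeros. ∎
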